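# ON THE CONVERGENCE RATE OF HIT-AND-RUN SAMPLING FOR HEAVY-TAILED CONVEX MEASURES

Claude

*Autonomous unpublished manuscript*

## Abstract

Hit-and-run estimates an integral $\int hf$ over $R^k$ by repeatedly drawing from the density $f$ along a line of uniformly random direction. We study its spectral gap for all densities such that $f^{-1/(k+\alpha)}$ is convex, where $k\ge2$ and $0<\alpha\le1$. This class contains the log-concave densities and the multivariate $t$ densities. The draws along lines are assumed exact.

If the level sets of probability at least $\alpha/2$ have aspect ratio at most $\rho$, the gap is at least a constant times $\alpha^2/(k^2\rho^2)$. For $k\ge6$, multivariate $t$ densities show that this order is sharp in all three parameters.

For the whole class, we bound the gap above and below in terms of one geometric quantity $\kappa$. It measures the aspect ratio of one level set and the angle under which a point in the tail sees a ball of doubled density. The chain is geometrically ergodic if and only if $\kappa$ is finite. For fixed $\alpha$, its relaxation time is polynomial in $k$ if and only if $\kappa$ is. In particular, hit-and-run is geometrically ergodic for every multivariate $t$ density, but fails to be so for a log-concave density in the plane.

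**Keywords:** Bayesian posterior distribution, central limit theorem, conductance, convex measure, geometric ergodicity, heavy tails, hit-and-run, spectral gap.

## 1 Introduction

We study the error of the hit-and-run estimator of $E_f(h)=\int h(x)f(x)\,dx$. Bélisle, Romeijn and Smith [1993] proved that the chain converges for bounded densities on bounded regions. Schmeiser and Chen [1991], with Bayesian posteriors in mind, removed both restrictions and proved that the sample mean converges almost surely for every integrable $h$. Their theorem does not say how fast, or whether the estimator has a standard error of order $n^{-1/2}$. Both questions come down to the spectral gap of the chain.

Much is known for convex bodies. For the uniform density on a body of aspect ratio $\rho$, Lovász and Vempala [2006a] obtained a gap of order at least $(k\rho)^{-2}$. Kook and Vempala [2026] replaced the outer radius in this bound by a Poincaré constant; see also Zhang [2026]. For general log-concave densities, Lovász and Vempala [2006b] proved polynomial mixing, but not a spectral gap.

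Posteriors often have polynomial tails, for example after a scale parameter is integrated out. Random-walk Metropolis is then not geometrically ergodic [Jarner and Tweedie, 2003]. Chandrasekaran, Deshpande and Vempala [2009] analyzed the ball walk for such densities, with a cost that grows with the diameter of a truncated support. Recent methods first map the space to a sphere or a ball [Yang, Łatuszyński and Roberts, 2024; Milinanni, Farghly and Yang, 2026; Brešar and Mijatović, 2026]. The last of these papers obtains a cold-start mixing time of order $k^3$ for symmetric $t$ targets. For targets with round level sets, one can also combine the comparison theorem of Rudolf and Ullrich [2018] with bounds for hybrid slice samplers [Power *et al.*, 2024]. That route multiplies two relaxation times and gives no necessary condition.

We treat the original algorithm, with no transformation and no tuning, on the convex measures of Borell [1975]. Assume that $f^{-1/(k+\alpha)}$ is convex. We prove the following.

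(a) If all level sets of probability at least $\alpha/2$ have aspect ratio at most $\rho$, the gap is at least $c\alpha^2/(k\rho)^2$. This order is attained for every $k\ge6$, $\alpha\in(0,1]$ and $\rho\ge1$. Thus tails as heavy as the Cauchy's leave the Lovász–Vempala bound intact.

(b) With no assumption on the level sets,
$$c\,\frac{\alpha^6}{k^{11}\kappa^4}\ \le\ \mathrm{gap}\ \le\ C\Big(\frac{k^6}{\kappa}\Big)^{\alpha/4},$$
where $\kappa\in[1,\infty]$ is defined in (5.1). Within this class, the inequalities characterize geometric ergodicity and, for fixed $\alpha$, polynomial relaxation time. We know of no earlier characterization even for log-concave densities.

(c) The estimator has finite asymptotic variance for every square-integrable $h$ exactly when $\kappa<\infty$. It then satisfies a central limit theorem from every interior starting point.

We borrow three ideas. The concave step size and weighted isoperimetry come from Lovász and Vempala [2006a]. The comparison with Metropolis moves inside slices comes from Rudolf and Ullrich [2018]. Lemma 3.2 is a weighted relative of the isoperimetric inequality of Chandrasekaran *et al.* The new steps are the joining of slabs in Section 4, the transport of mass out of the tail in Section 5, and the converse.

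Section 2 gives the notation. Section 3 reduces conductance to a geometric problem. Sections 4 and 5 prove (a) and (b). Section 6 contains (c) and examples, and Section 7 is a discussion. Two proofs are deferred to appendices.

## 2 The Sampler and the Target Densities

Throughout, $k\ge2$, $0<\alpha\le1$ and $\beta=k+\alpha$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

Let $\mathcal F_\alpha$ be the class of probability densities $f=V^{-\beta}$ with $V:R^k\to(0,\infty]$ convex and lower semicontinuous. If $f$ is log-concave, or if $f^{-1/(k+\alpha')}$ is convex for some $\alpha'>1$, then $f\in\mathcal F_1$. Write $\pi$ for the law with density $f$.

The level sets are $K_t=\{V\le t\}$. Since $f$ is integrable, $V$ attains a minimum $t_0>0$ at some point $x_0$, and $K_t$ is a convex body for $t>t_0$. By convexity,
$$K_t-x_0\ \subset\ \frac{t-t_0}{t'-t_0}\,(K_{t'}-x_0),\qquad t\ge t'>t_0. \tag{2.1}$$
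In particular $V$ grows at least linearly, so $f$ is integrable on every line. For a convex body $K$, let $r(K)$ be its inradius and $\rho(K)=\operatorname{diam}K/(2r(K))$ its *aspect ratio*.

**Algorithm 1**

step 0. Take $X_0$ in the interior of the support of $f$, and put $i=0$.

step 1. Draw a unit vector $\theta$ uniformly.

step 2. Draw $\tau\in R$ from the density proportional to $f(X_i+\tau\theta)$.

step 3. Put $X_{i+1}=X_i+\tau\theta$, increase $i$ by one, and return to step 1.

The transition operator is an average of orthogonal projections in $L^2(\pi)$, so it is self-adjoint and nonnegative. Its Dirichlet form, with $X_0\sim\pi$, is
$$\mathcal E(u)=\tfrac12E\big(u(X_0)-u(X_1)\big)^2=E_\theta\int_{\theta^\perp}\min_{m\in R}\int_R\big(u(y+\tau\theta)-m\big)^2f(y+\tau\theta)\,d\tau\,dy. \tag{2.2}$$
The spectral gap and the conductance are
$$\mathrm{gap}(f)=\inf_u\frac{\mathcal E(u)}{\mathrm{Var}_\pi u}\le1,\qquad \Phi=\inf_A\frac{\mathcal E(1_A)}{\min(\pi(A),1-\pi(A))}.$$
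The relaxation time is $1/\mathrm{gap}(f)$. We use Cheeger's inequality $\mathrm{gap}(f)\ge\Phi^2/8$ [Lawler and Sokal, 1988]. The chain is geometrically ergodic, from $\pi$-almost every point, if and only if its gap is positive [Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001].

We work with the level as an extra coordinate. Let $\Omega\subset R^{k+1}$ be the interior of the convex set $\{(x,t):V(x)\le t\}$, and let
$$\mu(dx\,dt)=\beta t^{-\beta-1}\,dx\,dt\quad\text{on }\Omega .$$
The $x$-marginal of $\mu$ is $\pi$. Given $t$, the point $x$ is uniform on $K_t$. For $A\subset R^k$, put $\hat A=\{(x,t)\in\Omega:x\in A\}$, so that $\mu(\hat A)=\pi(A)$.

## 3 Step Sizes and Separation

For $x\in K_t$, let $s(x,t)$ be the supremum of the radii $\delta$ for which $K_t$ contains at least $9/10$ of the volume of the ball $B(x,\delta)$. Put $s=0$ if there is no such radius. The fraction in question is nonincreasing in $\delta$. We write $v_k$ for the volume of the unit ball and use $v_{k-1}/v_k\le\sqrt k/2$.

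**Lemma 3.1** *The function $s$ has the following properties.*

*(a) It is concave in $(x,t)$, nondecreasing in $t$, and at least $\operatorname{dist}(x,\partial K_t)$.*

*(b) $B\big(x,s(x,t)/(2\sqrt k)\big)\subset K_t$.*

*(c) For $t>t_0$, we have $s(x,t)\ge r(K_t)/(10\sqrt k)$ on at least half the volume of $K_t$.*

**Proof:** The set $\{(x,t,\delta,z):z\in K_t,\ |z-x|\le\delta\}$ is convex. By the Brunn–Minkowski inequality, $\mathrm{vol}(K_t\cap B(x,\delta))^{1/k}$ is therefore concave in $(x,t,\delta)$. This gives concavity, and the rest of (a) is immediate.

If (b) failed, a half-space within distance $s/(2\sqrt k)$ of $x$ would miss $K_t$. It would contain at least $\frac12-\frac14$ of $B(x,s)$, a contradiction.

For (c), write $K=K_t$ and $r=r(K)$. Let $x$ be uniform on $K$ and $z$ uniform on the unit ball. With $n$ the unit normal,
$$P(x+\delta z\notin K)\le\frac{\delta}{2\,\mathrm{vol}K}\int_{\partial K}E|z\cdot n|\le\frac{\delta\sqrt k}{2r},$$
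because $E|z\cdot n|\le k^{-1/2}$ and the surface area is at most $k\,\mathrm{vol}(K)/r$. Take $\delta=r/(10\sqrt k)$ and apply Markov's inequality. ■

Measure paths in $\Omega$ with the length element
$$d\ell=\max\Big(\frac{20\sqrt k\,|dx|}{s(x,t)},\ \frac{\beta\,|dt|}{t}\Big).$$

**Theorem 3.1** *For every Borel set $A\subset R^k$ there is a measurable partition $S_1,S_2,S_3$ of $\Omega$ such that $S_1\subset\hat A$, $S_2\subset\Omega\setminus\hat A$, and*
$$\mu(S_3)\lesssim\mathcal E(1_A).$$
*Moreover, every Lipschitz path $\gamma$ in $\Omega$ from $S_1$ to $S_2$ satisfies $\int_\gamma1_{S_3}\,d\ell\ge1$.*

**Proof:** See Appendix A. ■

From now on, $S_1,S_2,S_3$ are the sets attached to a given $A$. The next lemma bounds $\mu(S_3)$ from below inside a slab.

**Lemma 3.2** *Let $t_0\le a<b$, $D=\Omega\cap\{a<t<b\}$ and $\Delta=\operatorname{diam}K_b$. Let $\bar\omega$ be the mean, under $\mu(\cdot\mid D)$, of*
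$$\omega(x,t)=\min\Big(\frac{s(x,t)}{20\sqrt k\,\Delta},\ \frac t{\beta b}\Big).$$
*Then*
$$\min\big(\mu(D\cap\hat A),\ \mu(D\setminus\hat A)\big)\le\frac{10}{\bar\omega}\,\mu(S_3\cap D).$$

**Proof:** Let $\nu=\mu(\cdot\mid D)$. By symmetry assume $m=\nu(S_1)\le\nu(S_2)$, so $m\le1/2$. Since $\omega\le1$, it suffices to prove $\nu(S_3)\ge m\bar\omega/9$, and we may assume $m>0$.

We use the needle decomposition of Klartag [2017, Theorem 1.2]. If $g$ is integrable with integral zero on a bounded open convex set in $R^{k+1}$, then Lebesgue measure on that set disintegrates into measures on segments and points, each of which integrates $g$ to zero. On each segment the density is $\psi^k$ with $\psi$ concave.

Take $g=(1_{S_1}-m)t^{-\beta-1}$, which never vanishes, so that the points carry no mass. Then $\nu$ is a mixture of probability measures $Q$ on segments, each with $Q(S_1)=m$.

Parametrize one segment affinely by $\tau\in(0,1)$. The density $q$ of $Q$ is proportional to $\psi^kt^{-\beta-1}$. Hence $q^{-1/(1+\alpha)}$ is proportional to $t^p/\psi^{p-1}$, where $p=1+k/(1+\alpha)$. This function is convex, so $1/q$ is convex.

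Let $F$ be the distribution function of $Q$. We claim that
$$F(\tau)(1-F(\tau))\int\omega\,dQ\ \le\ 4\,\omega(\tau)q(\tau). \tag{3.1}$$
Since $\omega$ is concave and positive, $\int\omega\,dQ\le\omega(\tau)(I_-+I_+)$, where
$$I_+=\int_\tau^1\frac{\sigma}{\tau}\,q(\sigma)\,d\sigma,\qquad I_-=\int_0^\tau\frac{1-\sigma}{1-\tau}\,q(\sigma)\,d\sigma .$$
If $q\le2q(\tau)$ on $(0,\tau)$, then $F(\tau)\le2\tau q(\tau)$ and $I_+\le1/\tau$. Otherwise, convexity of $1/q$ gives $1/q(\sigma)\ge\sigma/(2\tau q(\tau))$ for $\sigma>\tau$, so $I_+\le2q(\tau)$. In both cases $F(\tau)I_+\le2q(\tau)$. Symmetrically, $(1-F(\tau))I_-\le2q(\tau)$. This proves (3.1).

On the segment, $d\ell\le d\tau/\omega$. Apply Theorem 3.1 between each point of $S_1$ and each point of $S_2$, and integrate over the two points. With (3.1),
$$Q(S_1)Q(S_2)\le\int_0^11_{S_3}\,\frac{F(1-F)}{\omega}\,d\tau\le\frac{4\,Q(S_3)}{\int\omega\,dQ}.$$
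Now $Q(S_1)=m$ and $Q(S_2)\ge\frac12-Q(S_3)$, so $Q(S_3)\ge\frac m9\int\omega\,dQ$. Average over the segments. ■

## 4 Sharp Rates for Round Level Sets

Lemma 3.2 cannot be applied to all of $\Omega$, which is unbounded. We apply it to overlapping slabs, chosen by their probabilities, and then join them.

**Theorem 4.1** *Let $f\in\mathcal F_\alpha$. Suppose that $\rho(K_t)\le\rho$ whenever $\pi(K_t)\ge\alpha/2$. Then*
$$\Phi\ge\frac{c\,\alpha}{k\rho}\qquad\text{and}\qquad\mathrm{gap}(f)\ge\frac{c\,\alpha^2}{k^2\rho^2}.$$

**Proof:** Borell [1975] proved that a measure on $R^n$ with density $W^{-(n+\alpha)}$, where $W$ is convex, satisfies
$$\mu((1-\lambda)E+\lambda E')^{-1/\alpha}\le(1-\lambda)\mu(E)^{-1/\alpha}+\lambda\mu(E')^{-1/\alpha}.$$
This applies to our $\mu$ with $n=k+1$. Taking half-spaces shows that $G(a)=\mu\{t>a\}^{-1/\alpha}$ is convex.

We have $G(t_0)=1$. Define $t_j$ by $G(t_j)=2^j$. For $j\ge1$, convexity gives
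$$\frac{t_{j+1}-t_0}{t_j-t_0}\le\frac{2^{j+1}-1}{2^j-1}\le3 .$$
Hence $t_{j+1}\le3t_j$, and $\operatorname{diam}K_{t_{j+1}}\le3\operatorname{diam}K_{t_j}$ by (2.1). Also $\pi(K_{t_j})\ge1-2^{-\alpha}\ge\alpha/2$ for $j\ge1$, so the hypothesis applies to these sets.

For $j\ge0$, define layers and slabs in $\Omega$ by
$$E_j=\{t_j<t<t_{j+1}\},\qquad D_j=\{t_j<t<t_{j+2}\}.$$
The layer $E_{j+1}$ carries at least a third of the mass of $D_j$. On this layer, $t\ge t_{j+2}/3$ and $r(K_t)\ge\operatorname{diam}K_{t_{j+2}}/(6\rho)$. By Lemma 3.1(c), the slab $D_j$ has $\bar\omega\ge c/(k\rho)$.

Fix $A$. Let $\chi_j\in\{0,1\}$ be a value that $1_{\hat A}$ takes on at least half the mass of $D_j$, and put $m_j=\mu(D_j\cap\{1_{\hat A}\ne\chi_j\})$. Each point lies in at most two slabs, so Lemma 3.2 gives
$$\sum_jm_j\lesssim k\rho\,\mu(S_3).$$

If all the $\chi_j$ are equal, then $\mu\{1_{\hat A}\ne\chi_0\}\le\sum_jm_j$. Otherwise let $J$ be the first index with $\chi_J\ne\chi_0$. Every point of $E_J=D_{J-1}\cap D_J$ disagrees with $\chi_{J-1}$ or with $\chi_J$. Therefore
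$$\mu\{t>t_J\}=\frac{\mu(E_J)}{1-2^{-\alpha}}\le\frac2\alpha\,(m_{J-1}+m_J).$$
The rest of $\Omega$ is covered by $D_0,\dots,D_{J-1}$. In both cases,
$$\min(\pi(A),1-\pi(A))\le\frac3\alpha\sum_jm_j\lesssim\frac{k\rho}\alpha\,\mathcal E(1_A).$$
Cheeger's inequality completes the proof. ■

**Theorem 4.2** *Let $k\ge6$, $\rho\ge1$ and $m=\lfloor k/2\rfloor$. Write $x=(x',x'')\in R^m\times R^{k-m}$, and let*
$$f(x)\propto\big(1+|x'|^2/\rho^2+|x''|^2\big)^{-\beta/2}.$$
*Then $f\in\mathcal F_\alpha$, every level set with interior has aspect ratio $\rho$, and $\mathrm{gap}(f)\le54\,\alpha^2/(k^2\rho^2)$.*

**Proof:** The first two claims are clear. Put $y=(x'/\rho,x'')$. Under $\pi$, the vector $y$ has the law of $W/\chi$, where $W$ is standard normal and $\chi^2$ is an independent chi-square variable with $\alpha$ degrees of freedom.

Take $u=\log|y'|$. By the series for the trigamma function,
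$$\mathrm{Var}\,u\ge\mathrm{Var}\log\chi=\tfrac14\sum_{j\ge0}(j+\alpha/2)^{-2}\ge\alpha^{-2}.$$

In the $y$ coordinates, the direction of a step is the unit vector $\eta$ along $(Z'/\rho,Z'')$, with $Z$ standard normal. On the line $y_\perp+\tau\eta$, where $y_\perp\perp\eta$, the conditional density is $p(\tau)\propto(1+|y_\perp|^2+\tau^2)^{-\beta/2}$.

For any density $p$ of mean zero, the bound $(g(b)-g(a))^2\le(b-a)\int_a^bg'^2$ gives
$$\mathrm{Var}_p\,g\le\int g'(\tau)^2\int_\tau^\infty\sigma p(\sigma)\,d\sigma\,d\tau .$$
Here the inner integral equals $(1+|y|^2)p(\tau)/(\beta-2)$. Thus
$$\mathcal E(u)\le\frac1{\beta-2}\,E\Big[(1+|y|^2)\frac{(\eta'\cdot y')^2}{|y'|^4}\Big]\le\frac{1}{(\beta-2)\rho^2}\;E\frac1{|Z''|^2}\;E\frac{\chi^2+|W|^2}{|W'|^2}.$$
The last two expectations are $1/(k-m-2)\le6/k$ and $1+(\alpha+k-m)/(m-2)\le6$. Since $\beta-2\ge2k/3$, we get $\mathcal E(u)\le54/(k^2\rho^2)$. ■

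## 5 A Necessary and Sufficient Condition

Round level sets are not necessary for a gap. What matters is whether a point in the tail has a broad cone of directions leading to higher density. For $f(x)>0$, let
$$\kappa(x)=\inf\Big\{\frac{|x-y|}{r}:\ f\ge2f(x)\text{ on }B(y,r)\Big\}.$$
Thus $1/\kappa(x)$ is the sine of the largest angular radius, seen from $x$, of a ball of doubled density. Let $K_*=\{f\ge\frac12\max f\}$, which is $K_{t_*}$ for $t_*=2^{1/\beta}t_0$. Define
$$\kappa=\max\Big(\rho(K_*),\ \sup_{0<f(x)\le\frac14\max f}\kappa(x)\Big). \tag{5.1}$$

**Theorem 5.1** *For every $f\in\mathcal F_\alpha$,*
$$c\,\frac{\alpha^6}{k^{11}\kappa^4}\ \le\ \mathrm{gap}(f)\ \le\ C\Big(\frac{k^6}\kappa\Big)^{\alpha/4},$$
*where both sides are zero if $\kappa=\infty$.*

**Proof:** The upper bound is proved in Appendix B. For the lower bound, assume $\kappa<\infty$ and put
$$\varepsilon=\frac\alpha{3\beta},\qquad b=\frac{2t_0}\varepsilon,\qquad\kappa'=\frac{3\beta\kappa}\varepsilon=\frac{9\beta^2\kappa}\alpha .$$
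We construct a map on $\{t\ge b\}$ that expands $\mu$, and we join each point to its image by a path. Lemma 3.2 will handle the region $\{t<b\}$.

In Steps 1 to 4, $t\ge b$ and $L=K_{\varepsilon t}$. We write $\Pi$ for the nearest-point projection onto $L$, and $d(x)=|x-\Pi x|$.

*Step 1: a ball near each point.* We claim that for $x\in K_t\setminus L$, the set $L$ contains a ball of radius $d(x)/\kappa'$ centered within $2d(x)$ of $x$.

Write $z=\Pi x$ and $d=d(x)$. If $V(x)\le2^{1/\beta}\varepsilon t$, put $x'=x$. Otherwise choose $x'$ on the segment $[z,x]$ with $V(x')=2^{1/\beta}\varepsilon t$. In either case $x'=z+\gamma(x-z)$ with $\gamma\ge\varepsilon(\log2)/\beta$. In the second case this follows from $V(x')\le\varepsilon t+\gamma t$.

Since $V(x')>\varepsilon t\ge2t_0$, we have $f(x')\le\frac14\max f$. So there is a ball $B(y,r)$ on which $f\ge2f(x')$, with $|x'-y|\le2\kappa r$. This ball lies in $L$.

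As $\Pi x'=z$, both $\gamma d$ and $|y-z|$ are at most $|x'-y|$. Shrink the ball toward $z$ by the factor $\gamma d/|x'-y|$. Its center is then within $d$ of $z$, and its radius is at least $\gamma d/(2\kappa)\ge d/\kappa'$.

*Step 2: a Lipschitz choice of deep points.* For $y\in L$, let $\operatorname{dep}(y)=\operatorname{dist}(y,\partial L)$. This function is concave and 1-Lipschitz. With $\Lambda=4\kappa'$, define
$$w(x)=\arg\min_{y\in L}\Big\{\tfrac12|x-y|^2-\Lambda\,d(x)\operatorname{dep}(y)\Big\}.$$
Then $w(x)=x$ on $L$. Adding the strong-convexity inequalities for two points gives
$$|w(x)-w(\tilde x)|\le|x-\tilde x|+\Lambda|d(x)-d(\tilde x)|\le(1+\Lambda)|x-\tilde x| .$$

For $x\in K_t\setminus L$, Step 1 shows that the minimum is at most $2d(x)^2-4d(x)^2$. Also $\operatorname{dep}(w(x))\le|x-w(x)|$, because $x\notin L$. Therefore, for all $x\in K_t$,
$$\operatorname{dep}(w(x))\ge\frac{d(x)}{2\kappa'},\qquad|w(x)-x|\le2\Lambda\,d(x). \tag{5.2}$$

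Let $\lambda_0=1/(2k(\Lambda+2))$ and $\Psi_\lambda(x)=(1-\lambda)x+\lambda w(x)$ for $0\le\lambda\le\lambda_0$. Each $\Psi_\lambda$ multiplies distances by a factor between $1-1/(2k)$ and $2$.

*Step 3: maps that expand $\mu$.* For $p=(x,t)\in\Omega$ and $0\le\tau\le\frac12$, put
$$x_\tau=(1-\tau)x+\tau\Pi x,\qquad t_\tau=(1-\tau+\tau\varepsilon)t,\qquad T_{\tau,\lambda}(p)=(\Psi_\lambda(x_\tau),\,t_\tau).$$
Here $\Pi$ and $\Psi_\lambda$ belong to the original level $t$, and they depend continuously on it. By convexity, $T_{\tau,\lambda}(p)\in\Omega$. Note that $x_\tau\in K_t$ and $d(x_\tau)=(1-\tau)d(x)$.

Because $\Pi$ is monotone, the map $x\mapsto x_\tau$ multiplies distances by at least $1-\tau$. So at fixed $t$, taking preimages under $x\mapsto\Psi_\lambda(x_\tau)$ multiplies volume by at most $2(1-\tau)^{-k}$. The factor $2$ is not needed when $\lambda=0$. The change of level contributes the factor
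$$(1-\tau+\tau\varepsilon)^\beta\le(1-\tau)^\beta(1+\varepsilon)^\beta\le(1-\tau)^\beta e^{\alpha/3}.$$
Write $T=T_{1/2,0}$. For measurable $E\subset\Omega$, with preimages taken in $\{t\ge b\}$, we obtain
$$\mu(T_{\tau,\lambda}^{-1}E)\le3\,\mu(E),\qquad\mu(T^{-1}E)\le e^{-\alpha/3}\mu(E). \tag{5.3}$$

*Step 4: the paths.* Join $p$ to $Tp$ by a path $\gamma_p$ with three legs:

1. $T_{0,\lambda}(p)$, as $\lambda$ increases from $0$ to $\lambda_0$;
2. $T_{\tau,\lambda_0}(p)$, as $\tau$ increases from $0$ to $\frac12$;
3. $T_{1/2,\lambda}(p)$, as $\lambda$ decreases from $\lambda_0$ to $0$.

Since $L\subset K_{t_\tau}$, Lemma 3.1(a) and (5.2) give
$$s\big(T_{\tau,\lambda}(p)\big)\ge\lambda\,d(x_\tau)/(2\kappa'). \tag{5.4}$$

On the second leg, the $x$ coordinate has speed at most $2d(x)$, and $\log t$ has speed at most $2$. By (5.4), $d\ell/d\tau\le\max(160\sqrt k\,\kappa'/\lambda_0,\,2\beta)\lesssim k^{3/2}\kappa'^2$. By (5.3), this leg contributes $O(k^{3/2}\kappa'^2)\,\mu(S_3)$ to
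$$I=\int_{\{t\ge b\}}\int_{\gamma_p}1_{S_3}\,d\ell\ \mu(dp).$$

On the other two legs, $\tau\in\{0,\frac12\}$ is fixed. These legs have length zero unless $d(x)>0$. Write $p'=T_{\tau,\lambda}(p)=(y,t_\tau)$. The point $p'$ determines $t$, and hence $d(y)$.

By (5.2), $|y-x_\tau|\le d(x_\tau)/2$. Thus $\frac23d(y)\le d(x_\tau)\le2d(y)$. Using (5.2) and (5.4) again,
$$\frac{d\ell}{d\lambda}\le80\sqrt k\,\Lambda\,\frac{d(y)}{s(p')}\ 1\Big\{\lambda\le\frac{3\kappa'\,s(p')}{d(y)}\Big\}.$$
The right side depends only on $p'$ and $\lambda$. Apply (5.3) for each $\lambda$, and then integrate over $\lambda$. The ratio $d(y)/s(p')$ cancels, so each leg contributes $O(\sqrt k\,\kappa'^2)\,\mu(S_3)$ to $I$.

If $1_{\hat A}(p)\ne1_{\hat A}(Tp)$, then $p\in S_3$, or $Tp\in S_3$, or $\gamma_p$ joins $S_1$ and $S_2$. By Theorem 3.1,
$$\mu\{p:\ t\ge b,\ 1_{\hat A}(p)\ne1_{\hat A}(Tp)\}\le2\mu(S_3)+I\lesssim\frac{k^{11/2}\kappa^2}{\alpha^2}\,\mu(S_3). \tag{5.5}$$

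*Step 5: the bulk.* Let $D=\Omega\cap\{t<b\}$. By (2.1), $\operatorname{diam}K_b\lesssim\beta^2\kappa\,r(K_*)/\alpha$.

The part of $D$ below level $t_*$ has mass at most $t_*^{-\beta}\mathrm{vol}K_*$. The part above has mass at least half this quantity. Hence $t\ge t_*$ on at least a third of $D$. Lemma 3.1(c) then gives $\bar\omega\ge c\alpha/(k^3\kappa)$.

After replacing $A$ by its complement if necessary, Lemma 3.2 yields $\mu(D\cap\hat A)\lesssim(k^3\kappa/\alpha)\,\mu(S_3)$. Adding (5.5) and using (5.3),
$$\pi(A)\le C\,\frac{k^{11/2}\kappa^2}{\alpha^2}\,\mu(S_3)+e^{-\alpha/3}\pi(A).$$
Since $1-e^{-\alpha/3}\ge\alpha/4$, it follows that $\Phi\ge c\alpha^3/(k^{11/2}\kappa^2)$. Cheeger's inequality gives the lower bound. ■

**Corollary 5.1** *For $f\in\mathcal F_\alpha$, Algorithm 1 is geometrically ergodic if and only if $\kappa(x)$ remains bounded as $|x|\to\infty$ in $\{f>0\}$. For fixed $\alpha$ and densities $f_k\in\mathcal F_\alpha$ on $R^k$, the relaxation time is bounded by a polynomial in $k$ if and only if $\kappa$ is.*

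**Proof:** A fixed ball in $K_*$ shows that $\kappa(x)$ is bounded on every bounded subset of $\{0<f\le\frac14\max f\}$. Now apply Theorem 5.1. ■

## 6 Consequences for the Point Estimator

Let $\hat E_n=n^{-1}\sum_{i=1}^nh(X_i)$.

**Corollary 6.1** *Let $f\in\mathcal F_\alpha$.*

*(a) If $\kappa<\infty$ and $E_f(h^2)<\infty$, then from every interior starting point*
$$\sqrt n\,\big(\hat E_n-E_f(h)\big)\Rightarrow N(0,\sigma^2),\qquad\sigma^2\le2\,\mathrm{Var}_\pi(h)/\mathrm{gap}(f).$$
*If $X_0$ has density at most $Mf$, then $X_n$ is within $\eta$ of $\pi$ in total variation once $n\ge\log(M/\eta)/\mathrm{gap}(f)$.*

*(b) If $\kappa=\infty$, then some $h$ with $E_f(h^2)<\infty$ has infinite asymptotic variance.*

**Proof:** The variance and total variation bounds follow from the spectral theorem. The stationary central limit theorem is due to Kipnis and Varadhan [1986]. The chain is Harris recurrent [Schmeiser and Chen, 1991, Theorem 4.1], so the theorem extends to every starting point [Meyn and Tweedie, 1993, Proposition 17.1.6]. A reversible chain with zero gap has a square-integrable function of infinite asymptotic variance [Roberts and Rosenthal, 2008], which gives (b). ■

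**Example 1 (Cauchy).** For the standard Cauchy density on $R^k$, Theorems 4.1 and 4.2 show that the relaxation time has exact order $k^2$. Suppose the chain starts uniformly on a unit ball at distance $R$ from the mode. Then $\log M\lesssim k\log(2+R)$, so $O(k^3\log(2+R)+k^2\log(1/\eta))$ steps suffice.

**Example 2 (regression with unknown scale).** Take $m>k$ observations $y$ and a design matrix $H$ of rank $k$, with $y$ outside its range. Let the errors have density proportional to $\sigma^{-m}\exp(-\|e\|/\sigma)$ for some norm, and use the prior $dx\,d\sigma/\sigma$.

The posterior of the coefficients is proportional to $\|y-Hx\|^{-m}$, which lies in $\mathcal F_1$. Its level sets, rescaled, converge to $\{\|Hx\|\le1\}$. So $\rho$ is finite and Theorem 4.1 applies. The posterior has no moment of order $m-k$.

**Example 3 (a log-concave density with no gap).** Let
$$f(x)\propto\exp\big(-x_1^2/(1-|x_2|)\big),\qquad|x_2|<1 .$$
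This density is log-concave and has sub-Gaussian tails. Take $x=(a,0)$ with $a$ large, and put $a'=(a^2-\log2)^{1/2}$. The set $\{f\ge2f(x)\}$ lies in the wedge $|y_2|\le2(a'-y_1)/a'$. Hence $\kappa(x)\ge a'/2\to\infty$, and hit-and-run is not geometrically ergodic.

## 7 Discussion

Examples 1 and 3 show that light tails are neither necessary nor sufficient for geometric convergence. An exact draw along a line adapts to the local scale of the density. It does not adapt to a local shape that becomes arbitrarily thin. Our criterion plays the role for hit-and-run that the acceptance-probability condition of Jarner and Hansen [2000] plays for random-walk Metropolis with super-exponential tails.

Schmeiser and Chen observed that a linear change of variables alters the performance of the sampler. Theorem 4.1 shows how to choose it: one should round the level sets. This criterion makes sense even when no covariance exists. However, finiteness of $\kappa$ is invariant under invertible linear maps, so no such change can create a gap.

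The results have limits. The exponents in Theorem 5.1 are not claimed to be sharp. We count exact draws along lines rather than evaluations of $f$. The class $\mathcal F_\alpha$ contains only bounded unimodal densities, so the rate for unbounded or multimodal densities is not addressed.

## Appendix A: Proof of Theorem 3.1

*A comparison inequality.* Let $N(x,z)\ge0$ be symmetric. Suppose that for all $x$ and $\theta$,
$$\frac{kv_k}2\int_RN(x,x+\tau\theta)\,|\tau|^{k-1}d\tau\le af(x). \tag{A.1}$$
Then
$$\iint N(x,z)\,(u(x)-u(z))^2\,dx\,dz\le4a\,\mathcal E(u). \tag{A.2}$$
To see this, write $z=x+\tau\theta$ in polar coordinates. On each line use $(u(x)-u(z))^2\le2(u(x)-m)^2+2(u(z)-m)^2$ and the symmetry of $N$. Minimizing over $m$ gives (2.2).

*The kernel.* Let $G_{t,\delta}=\{x\in K_t:\ s(x,t)/6\le\delta\le s(x,t)\}$, and put
$$n_t(x,z)=\int_0^\infty\frac{1\{x,z\in G_{t,\delta},\ |x-z|\le\delta\}}{v_k\delta^k}\,\frac{d\delta}\delta,\qquad N=\int_{t_0}^\infty n_t\,\beta t^{-\beta-1}dt .$$
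Then (A.1) holds with $a=\log6$. Define
$$g(x,t)=\int n_t(x,z)\,|1_A(x)-1_A(z)|\,dz,\qquad\bar g(x,t)=\beta\int_t^{te^{3/\beta}}g(x,t')\,\frac{dt'}{t'} .$$
By Fubini's theorem and (A.2),
$$\int\bar g\,d\mu\le e^3\int g\,d\mu\lesssim\mathcal E(1_A).$$
Set $S_3=\{\bar g\ge1/5\}$, $S_1=\hat A\setminus S_3$ and $S_2=\Omega\setminus(\hat A\cup S_3)$. Markov's inequality gives $\mu(S_3)\lesssim\mathcal E(1_A)$.

*Overlap at one level.* Fix $(x,t)\in\Omega$ and write $s=s(x,t)$. Let $x_1\in A$ and $x_2\notin A$ both lie within $s/(20\sqrt k)$ of $x$.

Call $z$ *balanced* if both points $x\pm2(z-x)$ lie in $K_t$. By concavity, a balanced point satisfies $s/2\le s(z,t)\le3s/2$. It therefore belongs to $G_{t,\delta}$ for every $\delta\in[s/4,s/2]$. By Lemma 3.1(b), $x_1$ and $x_2$ are balanced.

For such $\delta$, at least $8/10$ of $B(x,\delta)$ is balanced, because $2\delta\le s$. The fraction of $B(x,\delta)$ outside $B(x_i,\delta)$ is at most $|x-x_i|\,v_{k-1}/(\delta v_k)\le1/10$. Hence
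$$g(x_1,t)+g(x_2,t)\ge\int\min\big(n_t(x_1,z),n_t(x_2,z)\big)\,dz\ge\tfrac6{10}\log2>\tfrac25 . \tag{A.3}$$

*Separation.* Suppose that a path from $(x_1,t_1)\in S_1$ to $(x_2,t_2)\in S_2$ has length less than $1$. Let $(x,t)$ be a point of the path at which $s$ is largest. Then
$$|x_i-x|\le s(x,t)/(20\sqrt k),\qquad|\log(t_i/t)|\le1/\beta .$$
Since $s$ is nondecreasing in the level, (A.3) holds at every level in $[te^{1/\beta},te^{2/\beta}]$. This interval lies in both $[t_i,t_ie^{3/\beta}]$. Thus $\bar g(x_1,t_1)+\bar g(x_2,t_2)\ge2/5$, a contradiction. So every path from $S_1$ to $S_2$ has length at least $1$.

Finally, take any such path. Let $\tau_1$ be the supremum of its times in $S_1$, and let $\tau_2$ be the infimum of its times in $S_2$ that are at least $\tau_1$. The path lies in $S_3$ on $(\tau_1,\tau_2)$. Approximating $\tau_1$ and $\tau_2$ by times in $S_1$ and $S_2$ shows that this part has length at least $1$. ■

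## Appendix B: Proof of the Upper Bound in Theorem 5.1

Since the gap is at most $1$, we may assume $\kappa>k^6$. Fix a finite $\kappa_1$ with $k^6\le\kappa_1<\kappa$.

*A thin region.* We first find points $x,z$, at distance $d>0$, with the following properties. Balls in this appendix are open.

(i) $f\le4f(x)$ on $B(x,d)$, and $f(z)\ge f(x)/2$.

(ii) For every $M\ge2$, the set $K_{MV(x)}\cap B(x,d)$ has inradius at most $3\beta Md/\kappa_1$.

If $\rho(K_*)>\kappa_1$, take $x=x_0$ and let $z$ be a farthest point of $K_*$ from $x_0$. Then $d\ge\kappa_1r(K_*)$. Property (i) is clear, and (ii) follows from (2.1).

Otherwise, take $x$ with $0<f(x)\le\frac14\max f$ and $\kappa(x)>\kappa_1$. Let $z$ be the nearest point of $\{f\ge4f(x)\}$. Then (i) holds. Given a ball of radius $r$ in the set in (ii), shrink it toward $z$ by the factor $1/(3\beta M)$. On the new ball,
$$V\le\big(4^{-1/\beta}+1/(3\beta)\big)V(x)\le2^{-1/\beta}V(x),$$
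so $f\ge2f(x)$ there. Its center is within $d$ of $x$. Hence $\kappa_1<3\beta Md/r$, which is (ii).

*A test function.* Let $d'=d/(5k)$ and $B'=B(x,d')$. Let $u$ be the radial function that equals $1$ on $B(x,(1-1/k)d')$, vanishes outside $B'$, and is linear in between. It has Lipschitz constant $k/d'$.

We use three homotheties of $B'$. The first two rely on the fact that $f$ is at least the smaller of its end values along a segment.

1. The homothety about $z$ with ratio $1-1/(2k)$ maps $B'$ outside itself. Its Jacobian is at least $1/2$, and by (i) it reduces $f$ by at most a factor $8$. So $1-\pi(B')\ge1/17$.

2. The homothety about $x$ with ratio $1-1/k$ has Jacobian at least $1/4$ and reduces $f$ by at most a factor $4$. So $\pi\{u=1\}\ge\pi(B')/16$.

3. Let $M\ge\beta$ and $\lambda=\beta/M$. If $V(y)>MV(x)$, then $V(x+\lambda(y-x))\le\lambda(1+1/\beta)V(y)$. The homothety about $x$ with ratio $\lambda$ therefore gives
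$$\pi\big(B'\cap\{V>MV(x)\}\big)\le e\,(\beta/M)^\alpha\,\pi(B'). \tag{B.1}$$

The first two estimates show that $\mathrm{Var}_\pi u\ge c\,\pi(B')$. By reversibility,
$$\mathcal E(u)\le E\big[1\{X_0\in B'\}\min(1,k|X_1-X_0|/d')^2\big]. \tag{B.2}$$

*Steps in the thin region are short.* By (ii) and John's ellipsoid theorem, $K_{2MV(x)}\cap B(x,d)$ lies between two parallel hyperplanes at distance $W\le12k\beta Md/\kappa_1$. Let $n$ be their unit normal.

Condition on the direction $\theta$ and on $X_0=y$, where $y\in B'$ is interior to the support and $V(y)\le MV(x)$. Put $l=2W/|\theta\cdot n|$, and suppose first that $l\le d/2$. The points $y\pm l\theta$ lie in $B(x,d)$ but not between the hyperplanes, so $V>2V(y)$ at both.

Let $\tau_+\le l$ be the largest $\tau$ with $V(y+\tau\theta)\le2V(y)$. By convexity, $V(y+\tau\theta)$ is at most $V(y)(1+\tau/\tau_+)$ on $[0,\tau_+]$, and at least this value beyond $\tau_+$. For $\xi\ge l$, the mass of the line beyond $\xi$, divided by its mass on $[0,\tau_+]$, is therefore at most
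$$\frac{(1+\xi/\tau_+)^{1-\beta}}{1-2^{1-\beta}}\le\frac{2l}\xi .$$
The same holds on the negative side. Hence $P(|X_1-y|>\xi\mid y,\theta)\le4l/\xi$ for all $\xi>0$.

It follows that the conditional expectation in (B.2) is at most
$$\min(1,8kl/d')\le(8kl/d')^{1/2}.$$
This bound is trivially true when $l>d/2$.

We have $E|\theta\cdot n|^{-1/2}\lesssim k^{1/4}$ and $kW/d'\lesssim k^4M/\kappa_1$. Together with (B.1), this gives
$$\mathrm{gap}(f)\le\frac{\mathcal E(u)}{\mathrm{Var}_\pi u}\lesssim\Big(\frac\beta M\Big)^\alpha+\Big(\frac{k^{9/2}M}{\kappa_1}\Big)^{1/2}.$$
Take $M=\beta(\kappa_1/k^6)^{1/2}$. Both terms are then $O\big((k^6/\kappa_1)^{\alpha/4}\big)$. Let $\kappa_1$ increase to $\kappa$. ■

## References

[1] Bélisle, C. J. P., Romeijn, H. E. and Smith, R. L. (1993), "Hit-and-Run Algorithms for Generating Multivariate Distributions," *Mathematics of Operations Research 18*, pp. 255–266.

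[2] Borell, C. (1975), "Convex Set Functions in $d$-Space," *Periodica Mathematica Hungarica 6*, pp. 111–136.

[3] Brešar, M. and Mijatović, A. (2026), "Diffeomorphic Markov Chain Monte Carlo: Fast Mixing for Heavy-Tailed Distributions," arXiv:2608.04284.

[4] Chandrasekaran, K., Deshpande, A. and Vempala, S. (2009), "Sampling s-Concave Functions: The Limit of Convexity Based Isoperimetry," *Proceedings of APPROX-RANDOM*.

[5] Jarner, S. F. and Hansen, E. (2000), "Geometric Ergodicity of Metropolis Algorithms," *Stochastic Processes and their Applications 85*, pp. 341–361.

[6] Jarner, S. F. and Tweedie, R. L. (2003), "Necessary Conditions for Geometric and Polynomial Ergodicity of Random-Walk-Type Markov Chains," *Bernoulli 9*, pp. 559–578.

[7] Kipnis, C. and Varadhan, S. R. S. (1986), "Central Limit Theorem for Additive Functionals of Reversible Markov Processes and Applications to Simple Exclusions," *Communications in Mathematical Physics 104*, pp. 1–19.

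[8] Klartag, B. (2017), *Needle Decompositions in Riemannian Geometry*, Memoirs of the American Mathematical Society 249, no. 1180.

[9] Kook, Y. and Vempala, S. S. (2026), "Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run," arXiv:2608.16878.

[10] Lawler, G. F. and Sokal, A. D. (1988), "Bounds on the $L^2$ Spectrum for Markov Chains and Markov Processes: A Generalization of Cheeger's Inequality," *Transactions of the American Mathematical Society 309*, pp. 557–580.

[11] Lovász, L. and Vempala, S. (2006a), "Hit-and-Run from a Corner," *SIAM Journal on Computing 35*, pp. 985–1005.

[12] Lovász, L. and Vempala, S. (2006b), "Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization," *Proceedings of FOCS*, pp. 57–68.

[13] Meyn, S. P. and Tweedie, R. L. (1993), *Markov Chains and Stochastic Stability*, Springer-Verlag, London.

[14] Milinanni, F., Farghly, T. and Yang, J. (2026), "Rapid Mixing of Stereographic MCMC for Heavy-Tailed Sampling," arXiv:2610.18513.

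[15] Power, S., Rudolf, D., Sprungk, B. and Wang, A. Q. (2024), "Weak Poincaré Inequality Comparisons for Ideal and Hybrid Slice Sampling," preprint.

[16] Roberts, G. O. and Rosenthal, J. S. (1997), "Geometric Ergodicity and Hybrid Markov Chains," *Electronic Communications in Probability 2*, pp. 13–25.

[17] Roberts, G. O. and Rosenthal, J. S. (2008), "Variance Bounding Markov Chains," *Annals of Applied Probability 18*, pp. 1201–1214.

[18] Roberts, G. O. and Tweedie, R. L. (2001), "Geometric $L^2$ and $L^1$ Convergence Are Equivalent for Reversible Markov Chains," *Journal of Applied Probability 38A*, pp. 37–41.

[19] Rudolf, D. and Ullrich, M. (2018), "Comparison of Hit-and-Run, Slice Sampler and Random Walk Metropolis," *Journal of Applied Probability 55*, pp. 1186–1202.

[20] Schmeiser, B. and Chen, M.-H. (1991), "On Random-Direction Monte Carlo Sampling for Evaluating Multidimensional Integrals," Technical Report 91-39, Department of Statistics, Purdue University.

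[21] Yang, J., Łatuszyński, K. and Roberts, G. O. (2024), "Stereographic Markov Chain Monte Carlo," *Annals of Statistics 52*, pp. 2692–2713.

[22] Zhang, R. (2026), "Hit-and-Run Mixes as Fast as the Ball Walk," arXiv:2608.13487.
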